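# Nonstationary Kernel Learning over Sliding Windows: The Optimal Balance of Dynamic Regret, Model Order and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common response to concept drift is to fit a model to the $H$ most recent observations. For regularized kernel models on $p$-dimensional data, Bedi, Koppel, Rajawat and Sadler showed that the resulting minimizers can be tracked with dynamic regret $O(1+W_T+T\sqrt\epsilon)$ and model order $O(\epsilon^{-p})$. Here $W_T$ is the path length of the minimizers and $\epsilon$ is a compression budget. Their method stores the whole window.

We determine the minimax regret of this problem for learners with model order $M$ and $B$ bits of total memory, up to a factor $\log^4T$ in $B$. The characterization holds separately for each kernel that has a Lipschitz feature map and satisfies a rank condition, including the Gaussian kernel.

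Two conclusions follow. If the window is stored, the compression error can be removed at model order $H$. If memory is limited, the costs of drift and memory multiply: the regret contains the term $H^2W_T\min\{B^{-(p+2)/(p+1)},HB^{-2}\}$. In particular, regret $O(W_T)$ takes $\tilde\Theta(H^{4/3})$ bits when $p=1$ and $\tilde\Theta(H^{3/2})$ bits when $p\ge2$.

## I. Introduction

A predictor deployed in a changing environment must discount old data. A channel estimate or an obstacle map, for instance, is only as good as the recent measurements behind it. Kernel methods suit such tasks because they are expressive and lead to convex training problems. Their cost is storage, since both the model and the data that define the current objective must fit on the device.

**Online convex optimization.** In round $t$ a learner chooses a function $f_t$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ and then pays $L_t(f_t)$, the regularized loss on the last $H$ observations. Its dynamic regret is

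$$\mathbf{Reg}^D_T=\sum_{t=1}^T\big[L_t(f_t)-L_t(f_t^\star)\big],\qquad f_t^\star=\arg\min_{f\in\mathcal H}L_t(f).\tag{1}$$

Bedi et al. [1] combine functional gradient descent with matching pursuit. Their main result, [1, Theorem 2], bounds (1) by $O((1+T\sqrt\epsilon+W_T)/\eta)$ for a step size $\eta=O(1/H)$. Their Lemma 1 places the model order between $H$ and $O((H\eta/\epsilon)^p)$. With $\eta$ of order $1/H$, the guarantee at model order $M\ge H$ is

$$\mathbf{Reg}^D_T=O\big(H\,(1+W_T+TM^{-1/(2p)})\big).\tag{2}$$

We ask what the best possible tradeoff is, and how it changes when the stored window also counts as memory.

### A. Related Work and Contributions

Path-length bounds go back to Zinkevich [2]. For smooth, strongly convex losses and unlimited memory, regret $O(1+W_T)$ and refinements of it are known [3], [4]. Against arbitrary comparators of path length $P_T$, the rate is $\tilde O(T^{1/3}P_T^{2/3})$ [5], recently without dependence on the dimension [6].

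For kernels, dynamic regret has been bounded using random features [7], [8] and subspace approximation [9]. Limited dictionaries in stationary problems are studied in [10], [11]. These works use one observation per loss, so the cost of remembering a window does not arise.

The closest memory bounds concern the sketching of a fixed linear support vector machine objective [12], [13]. Li, Lin and Woodruff [13] show that evaluating it to accuracy $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-2p/(p+3)})$ space. We know of no earlier bound on (1) for a kernel learner that cannot store its window.

**Contributions.** We show that the minimax regret under the constraint $W_T\le W$ is of order

$$\Psi(M,B)=W+TH\sigma_M^2+TH\mu(B)+H^2W\gamma(B),\qquad \gamma(B)=\min\Big\{B^{-\frac{p+2}{p+1}},\frac H{B^2}\Big\},\tag{3}$$

up to a factor $\log^4T$ in $B$. The quantities $\sigma_m^2$ and $\mu(m)$ are approximation errors of the kernel, defined in Section III. Both are $O(m^{-1-2/p})$, and both vanish for $m\ge H$.

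Theorem 1 is a short argument in the oracle model of [1]. It removes the last term of (2) for $M\ge H$, and gives the exponent $1+2/p$ in place of $1/(2p)$ for smaller $M$. The main results are Theorem 2, a single-pass algorithm that attains (3), and Theorem 3, the matching lower bound.

| Reference | Model order | Window | Regret |
|---|---|---|---|
| [3], [4] | unrestricted | stored | $O(1+W_T)$ for fixed $H$ |
| [1] | $M\ge H$ | stored | $O(H(1+W_T+TM^{-1/(2p)}))$ |
| Theorem 1 | $M\ge H$ | stored | $O(W_T)$ |
| Theorem 1 | $M<H$ | stored | $O(1+W_T+THM^{-1-2/p})$ |
| Theorems 2, 3 | any $M$ | $B$ bits in total | $\Psi(M,B)$, upper and lower |

*Table I. Dynamic regret against the minimizers of windowed losses.*

Several ingredients come from earlier work. Keeping a low-dimensional projection and sampling the remainder follows Makovoz [14]. We also use multilevel Monte Carlo [15], block sums and difference estimators for sliding windows [16], [17], and the reference point of variance-reduced gradient methods [18]. The lower bound uses the volume argument for greedy points (see [19]) and an Ingham-type inequality [20]. As in [12], [13], it hides information in a sum of ridge functions.

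## II. Non-Stationary Learning with Limited Memory

**Time-Windowing.** Let $\kappa$ be a kernel on $\mathcal X\subset\mathbb R^p$ with RKHS $\mathcal H$, norm $\|\cdot\|$ and feature map $\phi(x)=\kappa(x,\cdot)$. After choosing $f_t$, the learner receives a point $x_t\in\mathcal X$ and a convex loss $\ell_t:\mathbb R\to\mathbb R$. The stream is fixed in advance, and $\ell_t=0$ for $t\le0$. We assume $T\ge\max\{H,2\}$. With $I_t=\{t-H+1,\dots,t\}$ and $\lambda>0$, the windowed loss of [1] is

$$L_t(f)=\sum_{\tau\in I_t}\ell_\tau(f(x_\tau))+\frac{\lambda H}2\|f\|^2.$$

Its gradient is $\nabla L_t(f)=H(\lambda f+G_t(f))$, where

$$g_\tau(f)=\ell'_\tau(f(x_\tau))\,\phi(x_\tau),\qquad G_t(f)=\frac1H\sum_{\tau\in I_t}g_\tau(f).$$

**Metrics of Non-Stationarity.** Put $\Delta_t=\|f_t^\star-f_{t-1}^\star\|$ and $W_T=\sum_{t=1}^T\Delta_t$. Note that $f_t^\star=0$ for $t\le0$. This is the path length of [1] with the index shifted by one.

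**Metrics of Parsimony.** Let $\Sigma_M$ be the set of functions $\sum_{i=1}^Mw_i\phi(\xi_i)$ with $w_i\in\mathbb R$ and $\xi_i\in\mathcal X$. These are the functions of model order at most $M$.

An *$(M,B)$-learner* carries a state of $B$ bits from one round to the next. Its action $f_t\in\Sigma_M$ is a function of $t$ and the state. Its next state is a function of $t$, the state, $(x_t,\ell_t)$ and fresh random bits. Work within a round is not charged. Neither are objects that do not depend on the stream, such as fixed nets of $\mathcal X$.

## III. Algorithm Definition

The algorithms use bounds $C$ on $|\ell_t'|$ and $\beta$ on the Lipschitz constant of $\ell_t'$. Put $\Lambda=\beta+\lambda$ and $D=C/\lambda$. Let $\mathcal P$ be the projection onto the ball $\{\|f\|\le D\}$.

**Approximation in the RKHS.** We use the $P$-greedy points of [21]. Let $\Pi_m$ be the orthogonal projection onto the span of $\phi(y_1),\dots,\phi(y_m)$, with $\Pi_0=0$, and let $y_{m+1}$ attain

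$$\rho_m=\max_{x\in\mathcal X}\|(I-\Pi_m)\phi(x)\|.$$

The two approximation errors in (3) are

$$\mu(m)=\frac{\rho_m^2}{m}\,\mathbf 1\{m<H\},\qquad \sigma_M=\sup_{|a_i|\le1,\ \xi_i\in\mathcal X}\operatorname{dist}\Big(\frac1H\sum_{i=1}^Ha_i\phi(\xi_i),\,\Sigma_M\Big).$$

Let $S_M(f)\in\Sigma_M$ satisfy $\|S_M(f)-f\|\le\operatorname{dist}(f,\Sigma_M)+1/T$, with $S_M(f)=f$ for $f\in\Sigma_M$. We make no claim about the running time of $S_M$ when it is not the identity.

**Gradient Descent with a Stored Window.** The minimizer $f_t^\star=-G_t(f_t^\star)/\lambda$ lies in the span of $\{\phi(x_\tau):\tau\in I_t\}$. Projecting onto this span therefore controls the model order at no cost.

> **Algorithm 1.** Set $u_1=0$. In round $t$, play $f_t=S_M(u_t)$. Let $u_{t+1}$ be the orthogonal projection of $u_t-\nabla L_t(u_t)/(\Lambda H)$ onto $\operatorname{span}\{\phi(x_\tau):\tau\in I_t\}$.

Without the window, we must instead maintain a summary from which $G_t$ can be estimated.

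**Window Accumulators.** Divide time into epochs $E_e=\{eH+1,\dots,(e+1)H\}$. For $e\ge0$, *run $e$* reads the data of $E_{e-1}\cup E_e$ and answers queries during $E_e$.

A run consists of accumulators $\mathsf A(n,J)$, where $n\ge1$ and $0\le J\le n$. An accumulator receives items $Y_\tau$ and estimates $\bar Y_t=H^{-1}\sum_{\tau\in I_t}Y_\tau$ for $t\in E_e$. If $n\ge H$, it keeps all items and answers exactly. Otherwise it draws $n$ independent uniform residues modulo $H$ and keeps the items with these residues in both epochs. Let $\tau_i\in I_t$ be the index with the $i$-th residue.

* If $J=0$, the estimate is $n^{-1}\sum_iY_{\tau_i}$.
* If $J\ge1$, both epochs are cut in the same way into at most $J$ consecutive blocks of length at most $2H/J$, and the block sums are also kept. Let $s\le t$ be the latest round at which a block ends. Then $\bar Y_s$ is known exactly, and the estimate is

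$$\bar Y_s+\frac1n\sum_{i:\,\tau_i>s}(Y_{\tau_i}-Y_{\tau_i-H}).$$

Different accumulators use independent randomness. Items may be functions of an argument $u$, in which case the estimate is evaluated at $u$.

**Splitting the Gradient.** Fix a summary size $N=2^{k_*}$ and a precision $\zeta=1/(NT)$. Run $e$ has a reference function $r=r_e$, which is an earlier estimate of the minimizer. Write $g_\tau(r+u)=v_\tau+h_\tau(u)$, where

$$v_\tau=g_\tau(r),\qquad h_\tau(u)=b_\tau(u(x_\tau))\phi(x_\tau),\qquad b_\tau(z)=\ell_\tau'(r(x_\tau)+z)-\ell'_\tau(r(x_\tau)).$$

The vector $v_\tau$ is cheap to store. The function $h_\tau$ is expensive, but it has size $O(\|u\|)$, so errors in it matter only when the minimizer moves.

*The part $v_\tau$.* Let $Q_0=\Pi_1$ and $Q_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $j\geq1$. For $0\le j\le k_*$, feed $Q_jv_\tau$ to $\mathsf A(N,N2^{-j})$. Feed $(I-\Pi_N)v_\tau$ to $\mathsf A(N,0)$. Let $\hat v_t$ be the sum of these estimates.

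*The part $h_\tau$.* Fix maps $c_k:\mathcal X\to\mathcal X$ that take $O(2^{kp})$ values and satisfy $\|\phi(x)-\phi(c_k(x))\|\le2^{-k}$. They exist by Assumption 1 below. Let $[z]_k$ be $z$ truncated to its $k+1$ leading binary digits, or $0$ if $|z|<\zeta$. Thus $|[z]_k-z|\le2^{-k}|z|+\zeta$. Define $h_\tau^{-1}=0$ and

$$h^k_\tau(u)=b_\tau\big([u(c_k(x_\tau))]_k\big)\,\phi(c_k(x_\tau)).$$

For $0\le k\le k_*$, feed $h_\tau^k-h_\tau^{k-1}$ to $\mathsf A(n_k,J_k)$, where

$$n_k=N2^{-k},\qquad J_k=\lfloor N2^{-k(p+1)}\rfloor.$$

Let $\hat h_t(u)$ be the sum of these estimates. The run keeps $R+1$ independent copies $\hat h_t^{(i)}$, where $R=\lceil(2\Lambda/\lambda)\ln T\rceil$. Its estimates of $G_t$ are

$$\hat G_t^{(i)}(f)=\hat v_t+\hat h_t^{(i)}(f-r).$$

> **Algorithm 2.** Set $\hat f_0=r_0=r_1=0$. In round $t\in E_e$:
>
> 1. Play $f_t=S_M(\hat f_{t-1})$. Discard the runs before $e$, and feed $(x_t,\ell_t)$ to runs $e$ and $e+1$.
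> 2. Using run $e$, set $f^{(0)}=r_e$ and, for $i=1,\dots,R$,
> $$f^{(i)}=\mathcal P\Big[f^{(i-1)}-\tfrac1\Lambda\big(\lambda f^{(i-1)}+\hat G_t^{(i)}(f^{(i-1)})\big)\Big].$$
> 3. Set $\hat f_t=-\hat G_t^{(R+1)}(f^{(R)})/\lambda$.
> 4. If $t=(e+1)H$, start run $e+2$ with reference $r_{e+2}=\mathcal P\hat f_t$.

Numbers are rounded to multiples of $\zeta$ when they are stored, and stored inputs are rounded to a $\zeta$-net. Appendix A gives the encoding.

## IV. Balancing Regret, Model Order and Memory

**Assumption 1.** The set $\mathcal X$ is compact. The kernel is continuous and not identically zero, and $\kappa(x,x)\le1$. For $\delta\le1$, every $\delta$-separated subset of $\phi(\mathcal X)$ has $O(\delta^{-p})$ elements.

**Assumption 2.** Each $\ell_t$ is convex and differentiable, $|\ell'_t|\le C$, and $\ell_t'$ is $\beta$-Lipschitz.

These are the conditions of [1], with the kernel normalized and smoothness stated for the scalar loss. The packing bound is the property on which [1, Lemma 1] rests, and it holds whenever $\phi$ is Lipschitz.

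From here on, constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $C,\beta,\lambda,p$ and $(\mathcal X,\kappa)$. In particular, they do not depend on $H$.

We first record the resources that Algorithm 2 uses. The proof is in Appendix A.

**Lemma 1.** *Algorithm 2 has a state of $O(N\log^4(NT))$ bits, and $\hat f_t$ has model order $O(N)$. For given $r$, $u$ and sampled residues, rounding changes $\hat v_t$ and $\hat h^{(i)}_t(u)$ by $O(1/T)$. Rounding a new reference changes it by $O(1/T)$.*

The next two lemmas are proved in Appendix B.

**Lemma 2.** *For all $t$ and all $f\in\mathcal H$:*

*(a) $\frac{\lambda H}2\|f-f_t^\star\|^2\le L_t(f)-L_t(f_t^\star)\le\frac{\Lambda H}2\|f-f_t^\star\|^2$. The map $f\mapsto f-\nabla L_t(f)/(\Lambda H)$ is a $(1-\lambda/\Lambda)$-contraction that fixes $f_t^\star$.*

*(b) $\|f_t^\star\|\le D$, $\ \Delta_t\le2D/H$, and $\|g_t(f_{t-1}^\star)-g_{t-H}(f_{t-1}^\star)\|\le\Lambda H\Delta_t$.*

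*(c) $\|S_M(f)-f_t^\star\|\le D\sigma_M+2\|f-f_t^\star\|+1/T$.*

*(d) $\rho_m\lesssim m^{-1/p}$ and $\sigma_M^2\le2\rho_{\lfloor M/2\rfloor}^2/M$. Moreover, $\sigma_M=0$ for $M\ge H$.*

**Lemma 3.** *For fixed items $Y_\tau\in\mathcal H$, the estimate $\hat Y_t$ of $\mathsf A(n,J)$ satisfies*

$$\mathbb E\|\hat Y_t-\bar Y_t\|^2\le\frac{8\max_\tau\|Y_\tau\|^2}{n\max\{J,1\}}.\tag{4}$$

*If $J\ge1$, the estimate is exact at $t=(e+1)H$, and*

$$\sum_{t\in E_e}\mathbb E\|\hat Y_t-\bar Y_t\|^2\le\frac2{nJ}\sum_{\tau\in E_e}\|Y_\tau-Y_{\tau-H}\|^2.\tag{5}$$

Like the method of [1], Algorithm 1 is deterministic and evaluates one gradient of $L_t$ per round.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbf{Reg}^D_T\lesssim1+W_T+TH\sigma_M^2\lesssim1+W_T+THM^{-1-2/p}.$$

*If $M\ge H$, then $\mathbf{Reg}^D_T\le C(\Lambda/\lambda)^3W_T$.*

*Proof.* Put $a_t=\|u_t-f_t^\star\|$ and $a_0=0$. The projection fixes $f_t^\star$, so Lemma 2(a) gives $a_t\le(1-\lambda/\Lambda)a_{t-1}+\Delta_t$. By the triangle inequality in $\mathbb R^T$ and Lemma 2(b),

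$$\sum_ta_t^2\le\frac{\Lambda^2}{\lambda^2}\sum_t\Delta_t^2\le\frac{\Lambda^2}{\lambda^2}\cdot\frac{2D}HW_T.$$

If $M\ge H$, then $f_t=u_t$, and Lemma 2(a) gives the claim. In general, apply parts (a), (c) and (d). ∎

We now turn to the learner that sees each observation once.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $N_0$ such that, for every power of two $N\ge N_0$ and every $M\ge1$, Algorithm 2 satisfies*

$$\mathbb E\,\mathbf{Reg}^D_T\lesssim1+W_T+TH\sigma_M^2+TH\mu(N)+H^2W_T\gamma(N).$$

*The algorithm does not need to know $W_T$.*

*Proof.* Continue the stream with period $H$ after round $T$, so that $\Delta_t=0$ for $t>T$. Write $\gamma=\gamma(N)$ and $\tilde\mu=\mu(N)+T^{-2}$, and note that $N^{-2}\le\gamma\le N^{-1}$. Define

$$w_e=\sum_{t\in E_{e-1}\cup E_e}\Delta_t,\qquad d_e=\|r_e-f^\star_{(e-1)H}\|.$$

Then $\sum_ew_e\le2W_T$ and $d_0=d_1=0$. For $(e-1)H\le t\le(e+1)H$,

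$$\|r_e-f_t^\star\|\le d_e+\min\{w_e,2D\},\qquad\text{hence}\qquad\|r_e-f_t^\star\|^2\lesssim d_e^2+w_e.\tag{6}$$

The reference $r=r_e$ is independent of the residues drawn by run $e$. In Steps 1–3 we fix $e$, condition on $r$, and write $\|X\|_2=(\mathbb E[\|X\|^2\mid r])^{1/2}$.

*Step 1: the part $v_\tau$.* Put $\nu_t=\|\hat v_t-\bar v_t\|_2+1/T$. We claim that

$$\sum_{t\in E_e}\nu_t^2\lesssim H\big(\gamma w_e+d_e^2/N+\tilde\mu\big),\qquad\nu_{(e+1)H}^2\lesssim\tilde\mu.\tag{7}$$

By Lemma 1 we may ignore rounding. If $N\ge H$, all the estimates are exact. So suppose $N<H$, in which case $\gamma=N^{-(p+2)/(p+1)}$.

The errors of the accumulators lie in mutually orthogonal subspaces, so their squares add. By (4), the accumulator for $(I-\Pi_N)v_\tau$ contributes $O(\mu(N))$ per round. The others are exact at $t=(e+1)H$, which proves the second bound.

For the first bound, let $A_\tau=\Lambda H\Delta_\tau+2\beta w_e$, so that $\sum_{\tau\in E_e}A_\tau\lesssim Hw_e$. Each $g_\tau$ is $\beta$-Lipschitz, so Lemma 2(b) and (6) give

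$$\|v_\tau-v_{\tau-H}\|\le A_\tau+2\beta d_e\qquad(\tau\in E_e).$$

We also have $\|Q_jv_\tau\|\lesssim2^{-j/p}$, because $\|Q_j\phi(x)\|\le\rho_{2^{j-1}}$ for $j\ge1$. The inequality $\min\{a,b+c\}^2\le2ab+2c^2$, valid for $a,b,c\geq0$, combines the two bounds into

$$\|Q_j(v_\tau-v_{\tau-H})\|^2\lesssim2^{-j/p}A_\tau+d_e^2.$$

By (5), the total contribution of these accumulators is at most a constant times

$$\sum_{j=0}^{k_*}\frac{2^j}{N^2}\big(2^{-j/p}Hw_e+Hd_e^2\big)\lesssim H\big(\gamma w_e+d_e^2/N\big).$$

Here we used $1-1/p\le p/(p+1)$. This proves (7).

*Step 2: the part $h_\tau$.* We claim that for each fixed query $u$,

$$\|\hat h_t(u)-\bar h_t(u)\|_2\lesssim\sqrt\gamma\,\|u\|+1/T.\tag{8}$$

Put $U=\|u\|+1/T$. The function $b_\tau$ is $\beta$-Lipschitz and vanishes at $0$. For $0\le k\le k_*$ and $c=c_k(x_\tau)$ we have $\zeta\le2^{-k}/T$, and therefore

$$\|h_\tau^k(u)-h_\tau(u)\|\le\beta\big|[u(c)]_k-u(x_\tau)\big|+\beta\|u\|\,\|\phi(c)-\phi(x_\tau)\|\le3\beta2^{-k}U.$$

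The final bound also holds for $k=-1$. Hence the items of level $k$ have norm $O(2^{-k}U)$. Stopping at level $k_*$ causes a bias $O(U/N)$, which is $O(\sqrt\gamma\,U)$.

By (4), the root mean square error of level $k$ is at most a constant times

$$U\min\Big\{\frac{2^{kp}}{N^2},\frac{2^{-k}}N\Big\}^{1/2}.$$

These terms increase geometrically until $2^k=N^{1/(p+1)}$ and decrease geometrically afterwards. Their sum is thus $O(UN^{-(p+2)/(2p+2)})$.

Moreover, the levels with $2^k\le N/H$ are exact, since $n_k\ge H$ for them. The errors of the remaining levels sum to $O(U\sqrt H/N)$. The smaller of the two bounds is $O(\sqrt\gamma\,U)$. Adding the rounding error gives (8).

*Step 3: the inner iteration.* Fix $t\in E_e$ and let $a_i=\|f^{(i)}-f_t^\star\|_2$. Given $r$, the iterate $f^{(i-1)}$ is independent of the copy $\hat h_t^{(i)}$. So (8) applies conditionally on $u=f^{(i-1)}-r$, and $\|u\|_2\le a_{i-1}+a_0$. For a constant $c$ and all $1\le i\le R+1$, we obtain

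$$\big\|\hat G_t^{(i)}(f^{(i-1)})-G_t(f^{(i-1)})\big\|_2\le c\big(\nu_t+\sqrt\gamma\,(a_{i-1}+a_0)\big).\tag{9}$$

Choose $N_0$ so that $c\sqrt\gamma\le\lambda/2$. The projection $\mathcal P$ is nonexpansive and fixes $f_t^\star$, so Lemma 2(a) gives

$$a_i\le\Big(1-\frac\lambda{2\Lambda}\Big)a_{i-1}+\frac c\Lambda(\nu_t+\sqrt\gamma\,a_0).$$

Since $a_0\lesssim1$, the choice of $R$ yields $a_R\lesssim\nu_t+\sqrt\gamma\,a_0$.

Now $f_t^\star=-G_t(f_t^\star)/\lambda$, and $G_t$ is $\beta$-Lipschitz. Applying (9) with $i=R+1$, and then (6), gives

$$\|\hat f_t-f_t^\star\|_2^2\lesssim\nu_t^2+\gamma(d_e^2+w_e).\tag{10}$$

*Step 4: summation over epochs.* By Lemma 1,

$$d_{e+2}\le\|\hat f_{(e+1)H}-f^\star_{(e+1)H}\|+O(1/T).$$

Hence (10) and the second bound in (7) give, for a constant $c'$,

$$\mathbb Ed_{e+2}^2\le c'\big(\gamma\,\mathbb Ed_e^2+\gamma w_e+\tilde\mu\big).$$

Enlarge $N_0$ so that $c'\gamma\le1/2$. Summing over the $\lceil T/H\rceil\le2T/H$ epochs gives

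$$\sum_e\mathbb Ed_e^2\lesssim\gamma W_T+\tilde\mu T/H.$$

Then (10) and the first bound in (7) yield

$$\sum_{t=1}^T\mathbb E\|\hat f_t-f_t^\star\|^2\lesssim H\gamma W_T+T\tilde\mu.$$

Finally, Lemma 2(c) gives

$$\|f_t-f_t^\star\|\le D\sigma_M+2\|\hat f_{t-1}-f_{t-1}^\star\|+1/T+\Delta_t.$$

Square this inequality, multiply by $\Lambda H/2$ and sum over $t$. Since $H\sum_t\Delta_t^2\le2DW_T$ and $H\le T$, the theorem follows. ∎

## V. Optimality of the Tradeoff

For the last term of (3) to be necessary, the kernel must be sensitive to all $p$ input directions.

**Assumption 3.** There are points $q_0,\dots,q_p\in\mathcal X$ and an interior point $x^\circ$ of $\mathcal X$ with the following property. The map $\Phi(x)=(\kappa(q_j,x))_{j=0}^p$ is $C^1$ near $x^\circ$, and the vectors $\Phi(x^\circ),\partial_1\Phi(x^\circ),\dots,\partial_p\Phi(x^\circ)$ are linearly independent.

For a $C^1$ kernel, such $q_j$ exist whenever $\kappa(\cdot,x^\circ)$ and its $p$ partial derivatives in $x^\circ$ are linearly independent functions. This covers the Gaussian kernel and normalized polynomial kernels $(x^\top x'+b)^c$ with $b>0$, including affine models.

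Put $W_0=\max\{2,4D\}$. We consider $W_0\le W\le T/H$. The upper limit costs only a constant factor, because $W_T\le2DT/H$ always holds.

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $W_0\le W\le T/H$, and let $M,B\ge1$. For every $(M,B)$-learner there is a stream that satisfies Assumption 2 and $W_T\le W$, and on which*

$$\mathbb E\,\mathbf{Reg}^D_T\gtrsim\Psi(M,B).$$

*This remains true if the learner has free access to a persistent random string. Only the last term of $\Psi$ requires Assumption 3.*

The proof uses two lemmas, which are proved in Appendix C. We write $|\cdot|$ for the Euclidean norm.

**Lemma 4.** *Let $\mathcal A$ be a linear map from $\mathbb R^d$ to a Hilbert space, with $\det(\mathcal A^*\mathcal A)\ge\alpha^{2d}$. Let $s$ be uniform on $[-1,1]^d$. Every set $\mathcal Z$ of at most $2^d$ points satisfies*

$$\mathbb E\operatorname{dist}(\mathcal As,\mathcal Z)^2\ge\alpha^2d/200.$$

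**Lemma 5.** *Let Assumptions 1 and 3 hold, and fix $\theta_0\in(0,1]$. There are constants $c_1,c_2>0$ and a random vector $\theta\in\mathbb R^{p+1}$, of $\ell_1$ norm at most $\theta_0$, with the following property. For all integers $K\ge1$ and $1\le n\le K^p$, there are points $\xi_1,\dots,\xi_n\in\mathcal X$ and a linear map $a\mapsto\psi_a$ from $\mathbb R^K$ to $C^\infty(\mathbb R)$ such that:*

*(i) $|\psi_a|$ and $|\psi_a'|$ are bounded by $\|a\|_\infty$.*

*(ii) For $s=(s_1,\dots,s_n)\in\mathbb R^{nK}$, the function $Z_s(\theta)=\frac1n\sum_{i=1}^n\psi_{s_i}(\theta\cdot\Phi(\xi_i))\,\phi(\xi_i)$ satisfies*

$$\frac{c_1|s|^2}{n^2K^3}\le\mathbb E_\theta\|Z_s(\theta)\|^2\le\frac{c_2|s|^2}{n^2K^3}.$$

*Proof of Theorem 3.* For each term of $\Psi$ we give a distribution over admissible streams that forces it. The largest term is at least $\Psi/4$, so this suffices. By conditioning on the learner's randomness, we may take the learner to be deterministic. By Lemma 2(a), round $t$ costs at least $\frac{\lambda H}2\|f_t-f_t^\star\|^2$.

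We use two kinds of stream.

* A *periodic stream* repeats $H$ linear losses, with slopes $Ca_i$ at points $\xi_i$ and $|a_i|\le1$. It has $W_T\le2D\le W$. In the at least $T/2$ rounds $t\ge H$, the minimizer is $f_t^\star=-\frac DH\sum_ia_i\phi(\xi_i)$.
* An *episodic stream* consists of $\lfloor W/W_0\rfloor\gtrsim W$ independent episodes followed by zero losses. An episode has $2H$ rounds, and its last $H$ losses are zero. The episodes fit into $T$ rounds. By Lemma 2(b), each adds at most $4D$ to the path length, so $W_T\le W$.

*The term $W$.* Fix $x$ with $\phi(x)\ne0$. In the first half of each episode, use linear losses at $x$ with independent uniform slopes $\pm C$. Given the past, $f_t^\star$ has variance $D^2\|\phi(x)\|^2/H^2$ in each of these rounds. Each episode therefore costs $\Omega(1)$.

*The term $TH\sigma_M^2$.* Use a periodic stream whose average attains at least half of the supremum that defines $\sigma_M$. The set $\Sigma_M$ is invariant under nonzero scaling, so $\|f_t-f_t^\star\|\ge D\sigma_M/2$ for all $t\ge H$.

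*The term $TH\mu(B)$.* We may assume $B<H$. Draw $s$ uniformly from $[-1,1]^B$. In each period, present the greedy point $y_i$ with slope $Cs_i$ exactly $\lfloor H/B\rfloor$ times, for $i\le B$, and pad with zero losses.

The Gram determinant of $\phi(y_1),\dots,\phi(y_B)$ is $\prod_{i=0}^{B-1}\rho_i^2\ge\rho_B^{2B}$. In any round the learner has at most $2^B$ possible actions. Lemma 4 with $\alpha=D\rho_B/(2B)$ gives $\mathbb E\|f_t-f_t^\star\|^2\gtrsim\rho_B^2/B$ for all $t\ge H$.

*The term $H^2W\gamma(B)$.* If $H<4(p+1)$, this term is $O(W)$ and is already covered. Assume $H\ge4(p+1)$.

The plan is to hide many random coefficients in the shapes of the losses. Later losses then move the minimizer to a random location, where its exact position depends on those coefficients.

Set

$$K=\big\lceil\max\{B^{1/(p+1)},8B/H\}\big\rceil,\qquad n=\lceil B/K\rceil.$$

Then $n\le K^p$, $n\le\lceil H/8\rceil\le H/4$ and $K\le B$. Consequently

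$$nK\ge B,\qquad nK^2\le2BK\lesssim1/\gamma(B).\tag{11}$$

Apply Lemma 5 with the $\ell_1$ radius $\min\{1,C/(8(p+1)\lambda)\}$. Fix a constant $\eta>0$ with $\eta\le\min\{C,\beta\}/2$ and $\eta^2\le\lambda^2c_1/(800c_2)$. Put $m=\lfloor H/(4n)\rfloor$ and $m'=\lfloor H/(4(p+1))\rfloor$.

In each episode, draw $s$ uniformly from $[-1,1]^{nK}$, and draw $\theta=(\theta^{(0)},\dots,\theta^{(p)})$ independently of $s$. Let $f_\theta=\sum_j\theta^{(j)}\phi(q_j)$, so that $f_\theta(x)=\theta\cdot\Phi(x)\in[-1,1]$. The episode has three phases, followed by zero losses.

1. Each $\xi_i$ is presented $m$ times, with a loss whose derivative is $\eta(\bar z+\psi_{s_i}(\bar z))$. Here $\bar z$ is $z$ clipped to $[-1,1]$.
2. Each $\xi_i$ is presented $m$ times, with the linear loss of slope $-\eta f_\theta(\xi_i)$.
3. Each $q_j$ is presented $m'$ times, with the linear loss of slope $-\lambda H\theta^{(j)}/m'$.

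By Lemma 5(i), the derivatives in phase 1 are nondecreasing, bounded by $2\eta$ and $2\eta$-Lipschitz. The slopes in phases 2 and 3 are at most $C$ in absolute value. So Assumption 2 holds.

The three phases take at most $3H/4$ rounds. Fix a round $t$ whose position in the episode lies in $(3H/4,H]$. There are at least $H/4$ such rounds. The nonzero losses in $I_t$ are exactly those of the three phases. Hence $G_t$ is $\eta$-Lipschitz, and

$$\lambda f_\theta+G_t(f_\theta)=\eta'Z_s(\theta),\qquad\eta'=\eta mn/H\ge\eta/8.$$

Strong convexity gives $\|f_\theta-f_t^\star\|\le\eta'\|Z_s(\theta)\|/\lambda$. Subtracting the identity $\lambda f_t^\star+G_t(f_t^\star)=0$ from the last display, we get

$$\Big\|Z_s(\theta)-\frac\lambda{\eta'}(f_\theta-f_t^\star)\Big\|\le\frac\eta\lambda\|Z_s(\theta)\|.\tag{12}$$

The state after phase 1 is independent of $\theta$. From then until round $t$, the inputs depend only on $\theta$. Therefore the function

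$$\theta\mapsto\hat Z(\theta)=\frac\lambda{\eta'}(f_\theta-f_t)$$

belongs to a fixed set of at most $2^B$ functions, indexed by that state.

Apply Lemma 4 to the map $s\mapsto Z_s$, in the Hilbert space of square-integrable $\mathcal H$-valued functions of $\theta$. A candidate $\hat Z$ outside this space has infinite error and can be ignored. With $d=nK\ge B$ and $\alpha^2=c_1/(n^2K^3)$, we obtain

$$\mathbb E\|\hat Z(\theta)-Z_s(\theta)\|^2\ge\frac{c_1}{200\,nK^2}.$$

By Lemma 5(ii) and the choice of $\eta$, the right side of (12) has second moment at most $c_1/(800\,nK^2)$. The triangle inequality and (11) now give

$$\mathbb E\|f_t-f_t^\star\|^2\ge\Big(\frac{\eta'}\lambda\Big)^2\frac{c_1}{800\,nK^2}\gtrsim\gamma(B).$$

Each episode thus costs $\Omega(H^2\gamma(B))$, and there are $\Omega(W)$ episodes. ∎

Let $\mathcal R(M,B)$ be the minimax expected regret of $(M,B)$-learners over streams that satisfy Assumption 2 and $W_T\le W$.

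**Corollary 1.** *Under the hypotheses of Theorem 3, there is a constant $c$ such that, whenever $B\ge c\log^4T$,*

$$\Psi(M,B)\lesssim\mathcal R(M,B)\lesssim\Psi\Big(M,\Big\lceil\frac B{c\log^4T}\Big\rceil\Big).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, let $B'=\lceil B/(c\log^4T)\rceil$. Run Algorithm 2 with the least power of two $N\ge\max\{N_0,\min\{B',T^2\}\}$. For large $c$, its state fits in $B$ bits by Lemma 1. If $B'\le T^2$, use Theorem 2 and the monotonicity of $\mu$ and $\gamma$. Otherwise $\mu(N)=0$ and $H^2\gamma(N)\le1$, and Theorem 2 again gives the claim. ∎

**Parameter Selection.** For every kernel satisfying Assumptions 1 and 3, regret $O(W)$ requires $H^2\gamma(B)\lesssim1$. This means $B\gtrsim B_*$, where

$$B_*=H^{4/3}\ \text{ for }p=1,\qquad B_*=H^{3/2}\ \text{ for }p\ge2.$$

Conversely, $M=H$ and $B=O(B_*\log^4T)$ suffice.

Much smaller memories remain useful. Take $N\ll H$ and $M$ a large constant multiple of $N$, so that $S_M$ acts as the identity. Since $W_T\le2DT/H$, Theorem 2 then gives regret $O(1+W_T+THN^{-1-1/(p+1)})$. This improves the exponent in (2) even though the window is not stored.

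For the Gaussian kernel on a cube, $\rho_m\lesssim\exp(-c'm^{1/p})$ for some $c'>0$ [22, Theorem 8]. Model order $M=O(\log^pT)$ therefore makes $TH\sigma_M^2$ bounded. The term involving $\mu$ is bounded once $B$ exceeds a constant multiple of $\log^{p+4}T$. Table II lists the resulting rates. They show that the model can be very small while the memory needed to update it optimally is superlinear in $H$.

| Memory $B$ for $p=1$ | Memory $B$ for $p\ge2$ | Minimax regret |
|---|---|---|
| up to $H^{4/3}$ | up to $H^{1+1/p}$ | $WH^2B^{-(p+2)/(p+1)}$ |
| (no such range) | from $H^{1+1/p}$ to $H^{3/2}$ | $WH^3B^{-2}$ |
| above $H^{4/3}$ | above $H^{3/2}$ | $W$ |

*Table II. Rates for the Gaussian kernel, up to logarithmic factors.*

## VI. Conclusion

We have characterized the dynamic regret of windowed kernel learning in terms of horizon, window length, path length, model order and total memory. The compression error in [1] can be avoided when the window is stored. When memory is limited, the drift is multiplied by a factor that decays only polynomially in the number of bits.

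Three questions remain. The upper and lower bounds differ by a factor $\log^4T$ in memory. Theorem 2 assumes a stream fixed in advance, and we do not know the rate against an adaptive adversary. Finally, the lower bound for the last term of (3) uses the whole class of losses allowed by Assumption 2, so a fixed family such as the logistic loss may need less memory.

## Appendix A: Proof of Lemma 1

Write $\mathsf L=\log(NT)$. Fix orthonormal bases of the ranges of the $Q_j$. Fix also a $\zeta$-net of $\mathcal X$ for the metric $\|\phi(x)-\phi(x')\|$. An index into this net takes $O(\mathsf L)$ bits. So does a multiple of $\zeta$ whose size is polynomial in $NT$.

*The part $v_\tau$.* A kept item is encoded by a net point near $x_\tau$ and the rounded scalar $\ell_\tau'(r(x_\tau))$. A block sum of level $j$ is encoded by at most $2^j$ coordinates, and each summand is rounded before it is added. An accumulator of level $j$ keeps at most $2N$ items, $N$ residues and $2N2^{-j}$ block sums. The last accumulator keeps no block sums. In total this part takes $O(N\mathsf L^2)$ bits.

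*The part $h_\tau$.* We check below that references have norm $O(1)$, so every query has $\|u\|=O(1)$. On a bounded interval, $[z]_k$ takes $O(2^k\mathsf L)$ values. Thus $h_\tau^k$ is encoded by the index of $c_k(x_\tau)$ and by $O(2^k\mathsf L)$ rounded values of $b_\tau$.

The sum of $h^k_\tau$ over a block is encoded by the table

$$(c,z)\mapsto\sum_{\tau:\,c_k(x_\tau)=c}b_\tau(z),$$

which has $O(2^{k(p+1)}\mathsf L)$ entries. To evaluate the sum at $u$, multiply the entry at $(c,[u(c)]_k)$ by $\phi(c)$ and sum over $c$. A difference $h^k_\tau-h^{k-1}_\tau$ is encoded as a pair.

Level $k$ therefore stores $O(n_k2^k\mathsf L+J_k2^{k(p+1)}\mathsf L)=O(N\mathsf L)$ numbers. There are $O(\mathsf L)$ levels and $O(\mathsf L)$ copies, which gives $O(N\mathsf L^4)$ bits.

*Model order and references.* The estimate $\hat v_t$ uses the $N$ greedy points and at most $2N$ net points. Level $k$ of $\hat h_t(u)$ uses $O(n_k)$ points from kept items. If $J_k\ge1$, it also uses $O(2^{kp})=O(n_k)$ points from tables. Since $\sum_kn_k\le2N$, the function $\hat f_t$ has model order $O(N)$.

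Express $\mathcal P\hat f_t$ in terms of the orthonormal basis of the range of $\Pi_N$ and the features of these net points. It has $O(N)$ coefficients, each of size $O(\mathsf L)$. Rounding them moves it by $O(N\zeta)=O(1/T)$. Hence a reference has norm $O(1)$ and takes $O(N\mathsf L)$ bits.

At most three runs are held at once. The function $\hat f_t$ can be recomputed from them, so it need not be stored.

*Rounding of estimates.* Each accumulator outputs a linear combination of items with total absolute weight at most $3$. Rounding moves each item by $O(\sqrt N\zeta)$. Each of $\hat v_t$ and $\hat h_t^{(i)}(u)$ is a sum of $O(\log 2N)$ such outputs, so it moves by $O(N\zeta)=O(1/T)$. ∎

## Appendix B: Preliminary Technical Results

*Proof of Lemma 2.* (a) The function $L_t/H$ is $\lambda$-strongly convex and $\Lambda$-smooth, which gives the two inequalities. The gradient map equals $\frac\beta\Lambda(I-G_t/\beta)$. The map $I-G_t/\beta$ is nonexpansive, because $G_t$ is the gradient of a convex $\beta$-smooth function.

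(b) The identity $f_t^\star=-G_t(f_t^\star)/\lambda$ gives $\|f_t^\star\|\le D$. Since $\nabla L_{t-1}(f_{t-1}^\star)=0$,

$$\nabla L_t(f_{t-1}^\star)=g_t(f_{t-1}^\star)-g_{t-H}(f_{t-1}^\star).$$

The left side has norm between $\lambda H\Delta_t$ and $\Lambda H\Delta_t$, and the right side has norm at most $2C$. This is the stability argument of [23].

(c) The identity in (b) shows that $f_t^\star/D$ is one of the averages in the definition of $\sigma_M$. Hence $\operatorname{dist}(f,\Sigma_M)\le D\sigma_M+\|f-f_t^\star\|$, and the triangle inequality gives the claim.

(d) The vectors $\phi(y_1),\dots,\phi(y_{m+1})$ are $\rho_m$-separated, so Assumption 1 gives $\rho_m\lesssim m^{-1/p}$.

Next let $f=H^{-1}\sum_ia_i\phi(\xi_i)$ with $|a_i|\le1$, and let $m=\lfloor M/2\rfloor$. Add to $\Pi_mf$ the mean of $M-m$ independent copies of $a_i(I-\Pi_m)\phi(\xi_i)$, where $i$ is uniform on $\{1,\dots,H\}$. The result lies in $\Sigma_M$, has mean $f$, and has variance at most $\rho_m^2/(M-m)$. This bounds $\sigma_M^2$. If $M\ge H$, then $f\in\Sigma_M$. ∎

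*Proof of Lemma 3.* We may assume $n<H$. The indices $\tau_i$ are independent and uniform on $I_t$, which gives (4) for $J=0$.

For $J\ge1$ we have $\bar Y_t-\bar Y_s=H^{-1}\sum_{\tau=s+1}^t(Y_\tau-Y_{\tau-H})$. The estimate is therefore unbiased, and its variance is at most

$$\frac1{nH}\sum_{\tau=s+1}^t\|Y_\tau-Y_{\tau-H}\|^2.$$

The sum has at most $2H/J$ terms, which gives (4). It is empty when a block ends at $t$. Each $\tau$ occurs in it for at most $2H/J$ values of $t$, which gives (5). ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We may assume $\alpha>0$. The point $\mathcal As$ is uniform on a parallelepiped of $d$-dimensional volume at least $(2\alpha)^d$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So a ball of radius $\alpha\sqrt d/10$ meets the range of $\mathcal A$ in volume at most $(\alpha/2)^d$. The probability that $\mathcal As$ lies within this distance of $\mathcal Z$ is therefore at most $2^d4^{-d}\le1/2$. ∎

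*Proof of Lemma 5.* We construct well-separated frequencies, show that they are nearly orthogonal, and then build bounded functions from them.

*Separated frequencies.* By Assumption 3, the $C^1$ map $\Gamma(\omega,x)=\omega\Phi(x)$ has an invertible derivative at $(1,x^\circ)$. Also $\Gamma(1,x^\circ)\ne0$, so $\phi(x^\circ)\ne0$. Hence there are an integer $Q\ge2$ and a constant $\delta>0$ such that, for all $w=(\omega,x)$ and $w'$ in the box $[1-\frac1Q,1+\frac1Q]\times(x^\circ+[0,\frac1Q]^p)$,

$$|\Gamma(w)-\Gamma(w')|\ge\delta\|w-w'\|_\infty,\qquad|\Gamma(w)+\Gamma(w')|\ge\delta,\qquad\|\phi(x)\|\ge\delta.$$

Choose distinct points $\xi_1,\dots,\xi_n$ in $x^\circ+(QK)^{-1}\{0,\dots,K-1\}^p$. For $A\ge1$, let $\mathcal V$ consist of the vectors

$$\pm A(QK+k)\Phi(\xi_i)=\pm AQK\,\Gamma\Big(1+\frac k{QK},\xi_i\Big),\qquad|k|<K,\quad 1\le i\le n.$$

Any two of them are at distance at least $\delta A$.

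*Near orthogonality.* Let $\theta$ have a fixed $C^\infty$ density supported in the $\ell_1$ ball of radius $\theta_0$. Its characteristic function $\chi$ satisfies $|\chi(v)|\lesssim|v|^{-(p+2)}$.

Fix $v\in\mathcal V$. By comparing volumes, $O(j^p)$ elements of $\mathcal V$ have distance from $v$ in $[j\delta A,(j+1)\delta A)$. Hence

$$\sum_{v'\in\mathcal V\setminus\{v\}}|\chi(v-v')|\lesssim(\delta A)^{-(p+2)}.$$

Fix the constant $A$, independently of $n$ and $K$, so that this sum is at most $1/2$. Let $B_v$ be arbitrary coefficients in the complexification of $\mathcal H$. Expanding the square and using $2\|B_v\|\|B_{v'}\|\le\|B_v\|^2+\|B_{v'}\|^2$, we get

$$\frac12\sum_v\|B_v\|^2\le\mathbb E\Big\|\sum_vB_ve^{\mathrm iv\cdot\theta}\Big\|^2\le\frac32\sum_v\|B_v\|^2.\tag{13}$$

*The functions $\psi_a$.* The normalized Fejér kernel

$$F(y)=\frac1K\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e^{\mathrm iky}$$

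is nonnegative and satisfies $\sum_{l=1}^KF(y-2\pi l/K)=1$. So the trigonometric polynomial $P_a(y)=\sum_la_lF(y-2\pi l/K)$ has $|P_a|\le\|a\|_\infty$.

Bernstein's inequality states that $\|P'\|_\infty\le K\|P\|_\infty$ for trigonometric polynomials of degree at most $K$. It follows that

$$\psi_a(z)=\frac{P_a(Az)\cos(AQKz)}{A(Q+1)K}$$

satisfies (i).

The Fourier coefficients of $P_a$ are $\hat P_a(k)=(1-|k|/K)\hat a_k$ for $|k|<K$, where $\hat a_k=K^{-1}\sum_la_le^{-2\pi\mathrm ikl/K}$. The sequence $\hat a_k$ has period $K$, and $\sum_{k=0}^{K-1}|\hat a_k|^2=|a|^2/K$. Pairing $k$ with $k-K$ gives $|\hat a_k|^2$ the weight $(1-k/K)^2+(k/K)^2\in[\frac12,1]$. Therefore

$$\frac{|a|^2}{2K}\le\sum_k|\hat P_a(k)|^2\le\frac{|a|^2}K.\tag{14}$$

Expanding the cosine writes $Z_s(\theta)$ as $\sum_{v\in\mathcal V}B_ve^{\mathrm iv\cdot\theta}$, with

$$\sum_v\|B_v\|^2=\frac1{2A^2(Q+1)^2n^2K^2}\sum_{i=1}^n\|\phi(\xi_i)\|^2\sum_k|\hat P_{s_i}(k)|^2.$$

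Since $\delta\le\|\phi(\xi_i)\|\le1$, property (ii) follows from (13) and (14). ∎

## References

[1] A. S. Bedi, A. Koppel, K. Rajawat, and B. M. Sadler, "Nonstationary nonparametric online learning: Balancing dynamic regret and model parsimony," arXiv:1909.05442, 2019.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," IEEE CDC, 2016.

[4] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," L4DC, 2021.

[5] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," arXiv:2201.08905, 2022.

[6] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

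[7] Y. Shen, T. Chen, and G. B. Giannakis, "Random feature-based online multi-kernel learning in environments with unknown dynamics," *J. Mach. Learn. Res.*, 2019.

[8] D. B. Rokhlin, "A hierarchical Vovk-Azoury-Warmuth forecaster with discounting for online regression in RKHS," arXiv:2506.22631, 2025.

[9] D. B. Rokhlin and G. A. Karapetyants, "Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation," arXiv:2604.25021, 2026.

[10] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *J. Mach. Learn. Res.*, 2019.

[11] J. Li and S. Liao, "Learnability in online kernel selection with memory constraint via data-dependent regret analysis," arXiv:2407.00916, 2024.

[12] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff, "Streaming complexity of SVMs," arXiv:2007.03633, 2020.

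[13] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," arXiv:2211.07132, 2022.

[14] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, 1996.

[15] S. Heinrich, "Multilevel Monte Carlo methods," in *Large-Scale Scientific Computing*, 2001.

[16] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, 2002.

[17] D. P. Woodruff and S. Zhou, "Tight bounds for adversarially robust streams and sliding windows via difference estimators," arXiv:2011.07471, 2020.

[18] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[19] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," *Math. Models Methods Appl. Sci.*, 2024.

[20] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, 1936.

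[21] S. De Marchi, R. Schaback, and H. Wendland, "Near-optimal data-independent point locations for radial basis function interpolation," *Adv. Comput. Math.*, 2005.

[22] G. Santin and B. Haasdonk, "Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation," arXiv:1612.02672, 2016.

[23] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.
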